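\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\def\epsilon{\varepsilon}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\U{\mathcal{U}}
\def\A{\mathcal{A}}
\def\L{\mathcal{L}}
\def\P{\mathcal{P}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\App}{\textnormal{App}}
\newcommand{\Reg}{\textnormal{Regret}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{Blackwell Approachability and Low-Regret Learning\\ are Equivalent Instance by Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

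\maketitle

\begin{abstract}
The classical reduction from Blackwell approachability to regret minimization can lose the optimal rate of a game, and linear changes of variables are known not to repair the loss. We give reductions that preserve the rate. For every game and horizon we construct an external regret problem, of dimension linear in that of the game, such that algorithms convert efficiently in both directions with arbitrarily small additive error. Up to a known additive offset, the same holds for standard Online Linear Optimization. With proper $\Phi$-regret, a single instance matches an approachable game exactly at all horizons. Finally, we use calibrated forecasting to show that this last statement fails for standard Online Linear Optimization under any reduction.
\end{abstract}

\section{Introduction}

A player with several objectives cannot summarize a round of play by one number. In Blackwell's model \cite{blackwell} each round yields a vector, and the player tries to steer the average of these vectors towards a convex target. Blackwell determined which targets can be reached. In applications one also needs to know how quickly they can be reached, and the answer depends on the game.

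Online learning asks a similar question about a scalar quantity, the regret against the best fixed decision. Abernethy, Bartlett and Hazan \cite{abh} proved that the two subjects are equivalent. An algorithm for Online Linear Optimization (OLO) yields an approachability algorithm, and an approachability algorithm yields one for OLO. However, their two reductions are not inverse to each other. The OLO problem attached to a game may be far harder than the game, so even its optimal algorithm need not give a good bound for the game.

Dann, Mansour, Mohri, Schneider and Sivan \cite{dann} showed that this loss can be unbounded. They gave a rate-preserving reduction to a new problem, \emph{improper} $\Phi$-regret minimization, in which the benchmark uses actions that the learner cannot play. They then asked whether one can continue to proper $\Phi$-regret, or even to external regret. They proved that linear equivalences cannot do this in general, and took this as evidence that approachability is more expressive than standard regret minimization.

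We show that general reductions can. Fix a game and a horizon $T$, and let $V_T$ be the best achievable value of $T$ times the distance to the target. For any $\epsilon>0$ we write down an external regret problem whose minimax regret lies in $[V_T,V_T+\epsilon]$. Its dimension is linear in that of the game and does not depend on $T$ or $\epsilon$. The construction does not use the value $V_T$, and \emph{every} algorithm for either problem converts in polynomial time to an algorithm for the other with the same guarantee, up to $\epsilon$. Two more coordinates turn the problem into standard OLO, in which every decision is also a comparator. This adds to the regret an explicit offset that does not depend on the game (Theorem~\ref{thm:main}). For proper $\Phi$-regret we obtain one instance that is exact at all horizons (Theorem~\ref{thm:phi}).

The classical reduction lets the learner choose a direction that separates the average payoff from the target. We give that direction to the adversary, who may move it in each round, and we let the learner bet on its movement. The difficulty is that a regret problem has no memory: nothing forces the adversary to start a move where the last one ended. We enforce this through the comparator set, using a quartic polynomial of the cumulative cost vector.

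Calibrated forecasting shows a limit to such results. For the calibration game of \cite{abh} we prove that the optimal distance is $\Theta(1/T)$ on a fixed grid, where the classical reduction gives $O(1/\sqrt T)$. We also prove that the minimax regret of every standard OLO instance is either zero or $\Omega(\log T)$. So no single standard OLO instance has the rate of this game.

\paragraph{Related work}
The closest work is \cite{abh} and \cite{dann}. Versions of the classical reduction for other norms and distances appear in \cite{shimkin,kwon,pseudonorm}. Approachability is also equivalent to calibration \cite{perchet} and to gradient equilibrium \cite{geq}. Like \cite{abh}, these results carry an upper bound from one problem to another. They do not give a regret problem with the same optimal value as a given game. Fast rates of approachability are studied in \cite{fastslow}.

Several ingredients of our proofs are known. The moving direction plays the role of the martingale of beliefs in repeated games with incomplete information \cite{aumann}, and its duality with vector payoffs was developed by De Meyer \cite{demeyer}. Encoding a convex function of the cumulative cost in the comparators is the duality of reward and regret \cite{mcmahan}. Obtaining a quadratic variation from a terminal payoff and a sequence of bets is the idea behind variance swaps \cite{neuberger}. We also use the minimax strategies for the Euclidean ball from \cite{abrt} and the expected variational inequalities of \cite{evi}. Our logarithmic lower bound uses the stochastic method of \cite{aabr}. Bounds of that order were known for particular instances \cite{aabr,huang}.

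\section{Preliminaries}

Norms are Euclidean unless stated otherwise, $\oplus$ is concatenation, and $D$ is the unit disk in $\reals^2$. As in \cite{abh}, an algorithm is a function from the opponent's past plays to an action. A \emph{call} to an algorithm evaluates this function on a history of our choice. Running times count operations on real numbers.

\subsection{Blackwell Approachability}

A \emph{game} consists of nonempty compact convex sets $\X\subset\reals^n$, $\Y\subset\reals^m$, $\U\subset\reals^d$ and a biaffine payoff $\ell:\X\times\Y\to\reals^d$. In round $t$ the player chooses $x_t=\A(y_1,\dots,y_{t-1})\in\X$ and the adversary chooses $y_t\in\Y$. We write $s_t=\sum_{j\le t}\ell(x_j,y_j)$.

\begin{defn}
The \emph{approachability loss} of $\A$ and the \emph{value} of the game are
\[
\App_T(\A)=\sup_{y_1,\dots,y_T}\ \max_{\theta\in\U}\ \ip{\theta}{s_T},\qquad V_T=\inf_\A\App_T(\A).
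\]
The game satisfies \emph{Blackwell's condition} if for every $\theta\in\U$ there is an $x\in\X$ with $\ip{\theta}{\ell(x,y)}\le0$ for all $y\in\Y$.
\end{defn}

This formulation follows \cite{shimkin,dann}. It covers the distance to a closed convex target $S$ in any norm. Indeed, intersecting $S$ with a large ball changes no relevant distance, so assume that $S$ is compact, with support function $h_S$. Then $\dist(z,S)=\max_{\|\theta\|_*\le1}\{\ip\theta z-h_S(\theta)\}$. Take the payoff $1\oplus\ell$ and $\U=\conv\{(-h_S(\theta))\oplus\theta:\|\theta\|_*\le1\}$. The loss on a play is then exactly $T\cdot\dist(s_T/T,S)$, and Blackwell's condition is the usual halfspace condition.

Except in Section~\ref{sec:calib}, we rescale so that $\|\ell(x,y)\|\le1$ and $\|\theta\|\le1$ on $\U$. The payoff is given by its coefficients. Thus
\[
\ip{\theta}{\ell(x,y)}=\ip{1\oplus y}{B_\theta(1\oplus x)}
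\]
for a known matrix $B_\theta$ that is linear in $\theta$.

\subsection{Online Linear Optimization}

\begin{defn}
An \emph{external regret instance} $(\P,\C,\F)$ consists of a compact convex decision set $\P$ in a Euclidean space, a compact convex comparator set $\C\subseteq\P$, and a bounded set $\F$ of cost vectors. An algorithm plays $p_t=\L(f_1,\dots,f_{t-1})\in\P$, and
\[
\Reg_T(\L)=\sup_{f_1,\dots,f_T\in\F}\ \max_{c\in\C}\ \sum_{t=1}^T\ip{f_t}{p_t-c},\qquad R_T(\P,\C,\F)=\inf_\L\Reg_T(\L).
\]
When $\C=\P=\K$ we call $(\K,\F)$ a \emph{standard OLO instance}.
\end{defn}

The first notion is the external regret of \cite{dann}, and the second is the setting of \cite{abh}. A \emph{proper $\Phi$-regret instance} \cite{ggm} replaces $\C$ by a set $\Phi$ of affine maps $\tau:\P\to\P$, and measures $\max_{\tau\in\Phi}\sum_t\ip{f_t}{p_t-\tau(p_t)}$. We allow costs to be affine functions of the decision, since constant terms cancel in the regret. Cost sets are required to be convex in \cite{dann}. This does not affect the value, by the following standard fact.

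\begin{lem}\label{lem:hull}
$R_T(\P,\C,\conv\F)=R_T(\P,\C,\F)$.
\end{lem}

\subsection{Two tools}

The first tool describes both sides of the linear game on the disk. The strategies are those of \cite{abrt}. We need to record that the learner stays away from the boundary, and that it does strictly better against comparators that also stay away.

\begin{lem}\label{lem:disk}
\begin{enumerate}
\item[(a)] Suppose numbers $\alpha_t\ge0$ and points $a_t\in\reals^2$ arrive one at a time. After seeing $a_t$ one can choose a unit vector $\zeta_t\in\reals^2$ so that $\ip{\zeta_t}{a_t}\ge0$ and $\|\sum_{j\le t}\alpha_j\zeta_j\|^2=\sum_{j\le t}\alpha_j^2$ for all $t$.
\item[(b)] For unit vectors $\zeta_1,\dots,\zeta_T\in\reals^2$, put $Z_t=\sum_{j\le t}\zeta_j$ and $a_t=-Z_{t-1}/\sqrt{\|Z_{t-1}\|^2+T-t+1}$. Then $\|a_t\|\le\kappa:=\sqrt{1-T^{-2}}$, and for every $c\in[0,1]$,
\[
\sum_{t=1}^T\ip{\zeta_t}{a_t}+c\|Z_T\|\le\sqrt T-\frac{1-c^2}2 .
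\]
\end{enumerate}
\end{lem}

The second tool solves a variational inequality in expectation \cite{evi}. It needs no continuity.

\begin{lem}\label{lem:evi}
Let $\chi:\U\to\reals^d$ satisfy $\|\chi\|\le G$, and let $\delta>0$. With $J=\lceil4G^2/\delta^2\rceil$ evaluations of $\chi$ and projections onto $\U$, one can find $\theta^1,\dots,\theta^J\in\U$ such that
\[
\frac1J\sum_{j=1}^J\ip{\chi(\theta^j)}{\theta-\theta^j}\ge-\delta\qquad\text{for all }\theta\in\U .
\]
\end{lem}

\section{Exact Duality of Approachability and Low-Regret Learning}\label{sec:duality}

Every regret problem is a game. With the payoff $\ell(p,f)=\ip fp\oplus(-f)$ of \cite{abh} and $\U=1\oplus\C$, the approachability loss equals the regret \cite{dann}. Our main theorem is the converse.

\begin{thm}\label{thm:main}
Fix a game, a horizon $T\ge1$ and $\epsilon\in(0,1)$. There are an explicit external regret instance $(\P,\C,\F)$ in dimension $n+m+3d+7$, an explicit standard OLO instance $(\K,\F')$ in dimension $n+m+3d+9$, and a number $\Lambda$ depending only on $T$ and $\epsilon$, with the following properties.
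\begin{enumerate}
\item[(i)] Any algorithm $\A$ for the game converts to an algorithm $\L$ for $(\P,\C,\F)$ with $\Reg_T(\L)\le\App_T(\A)+\epsilon$.
\item[(ii)] For any $\delta>0$, any algorithm $\L$ for $(\P,\C,\F)$ converts to an algorithm $\A$ for the game with $\App_T(\A)\le\Reg_T(\L)+\delta$.
\item[(iii)] Any algorithm for $(\P,\C,\F)$ with regret at most $R$ converts to one for $(\K,\F')$ with regret at most $R+\Lambda\sqrt T$, and conversely.
\end{enumerate}
Each conversion uses $\mathrm{poly}(n,m,d,T,1/\epsilon,1/\delta)$ operations, calls to the given algorithm, and projections onto $\U$. In particular,
\[
V_T\ \le\ R_T(\P,\C,\F)\ =\ R_T(\K,\F')-\Lambda\sqrt T\ \le\ V_T+\epsilon .
\]
\end{thm}

The theorem needs neither Blackwell's condition nor a halfspace oracle. Parts (i), (ii) and (iii) are Propositions~\ref{prop:forward}, \ref{prop:backward} and~\ref{prop:proper} below, and the last display follows by letting $\delta\to0$. Proofs are in the appendix.

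\subsection{The regret instance}

We start from summation by parts. For any $\theta_1,\dots,\theta_T\in\U$,
\begin{equation}\label{eq:parts}
\ip{\theta_T}{s_T}=\sum_{t=1}^T\ip{\theta_t}{\ell(x_t,y_t)}+\sum_{t=2}^T\ip{s_{t-1}}{\theta_t-\theta_{t-1}} .
\end{equation}
The right side is the total cost of a learner who plays $x_t$ and bets $s_{t-1}$ on the increment of $\theta_t$. We build an instance in which each cost vector announces such an increment, and in which it does not pay to misreport where the increment starts.

\paragraph{Moves.}
A \emph{move} is a tuple $\mu=(b,\sigma,z,z',y)$. Here $b$ is an integer with $|b|\le T$, $\sigma\in\{\pm1\}$, and $y\in\Y$. The endpoint is $z'=\omega(1\oplus\theta')$ with $\omega\in\{\pm1\}$ and $\theta'\in\U$. The starting point is either $z=0$, or $z=\omega(1\oplus\theta)$ with the same $\omega$ and some $\theta\in\U$. The move claims that the direction is now at $z$ and that an auxiliary counter is now at $b$, and it advances them to $z'$ and $b+\sigma$. The sign $\omega$ stops the learner from profiting by a bet on the first direction.

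With $\Delta=z'-z$, the \emph{features} of the move are
\[
\phi(\mu)=(\sigma,\ \Delta,\ 2b\sigma,\ \sigma z+b\Delta,\ \sigma\Delta)\in\reals^{3d+5}.
\]
We write $v^{(1)},\dots,v^{(5)}$ for the corresponding blocks of any $v\in\reals^{3d+5}$. Since $\|z\|\le\sqrt2$ and $\|\Delta\|\le2$, we have $1\le\|\phi(\mu)\|\le5T$.

\paragraph{The potential.}
Set
\[
\rho=5T^2,\qquad M=4T^6/\epsilon^2,\qquad Q=30M\rho^2,\qquad W=3Q\rho,
\]
and define, for $0\le t\le T$,
\begin{align*}
N_t(v)&=\big((v^{(1)})^2-v^{(3)}-t,\ \ v^{(1)}v^{(2)}-v^{(4)}-v^{(5)}\big),\\
\Psi(v)&=Q\|v\|^2-M\|N_T(v)\|^2,\qquad\quad \Psi^*(w)=\max_{\|v\|\le\rho}\{\ip wv-\Psi(v)\}.
\end{align*}

\begin{lem}\label{lem:convex}
If $\|w\|\le W$ then $0\le\Psi^*(w)\le4Q\rho^2$. If $\|v\|\le\rho$ then $\Psi(v)=\max_{\|w\|\le W}\{\ip wv-\Psi^*(w)\}$.
\end{lem}

\paragraph{Decisions, comparators and costs.}
Let
\begin{align*}
\P&=\big\{\big((1-\lambda)(1\oplus x),\,w,\,r\big):\ x\in\X,\ \lambda\in[0,1],\ \|w\|\le W,\ 0\le r\le4Q\rho^2\big\},\\
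\C&=\{(0,w,r)\in\P:\ r\ge\Psi^*(w)\}.
\end{align*}
Both sets are compact and convex. The set $\F$ contains, for each move $\mu$, the affine cost
\[
f_\mu(p)=(1-\lambda)\ip{\theta'}{\ell(x,y)}+\lambda Q\|\phi(\mu)\|^2-\ip w{\phi(\mu)}+\frac rT .
\]
We append $m$ more coordinates, which are zero for every decision and equal to $y$ for the cost vector. The learner can then read both $\phi(\mu)$ and $y$ from the cost vector. The dimension is $(n+1)+(3d+5)+1+m$.

Given moves $\mu_1,\dots,\mu_T$, write $\phi_t=\phi(\mu_t)$ and $v_t=\sum_{j\le t}\phi_j$, so that $\|v_t\|\le\rho$. The errors in the two claims of move $t$ are
\[
\beta_t=v^{(1)}_{t-1}-b_t,\qquad e_t=v^{(2)}_{t-1}-z_t .
\]
Define the linear map
\[
J_tu=\big(2v_{t-1}^{(1)}u^{(1)}-u^{(3)},\ \ u^{(1)}v_{t-1}^{(2)}+v_{t-1}^{(1)}u^{(2)}-u^{(4)}\big),
\]
and put
\[
\xi_t=J_t\phi_t=(2\sigma_t\beta_t,\ \sigma_te_t+\beta_t\Delta_t),\qquad g_t=2Qv_{t-1}-2MJ_t^\top N_{t-1}(v_{t-1}).
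\]
The vector $g_t$ is known before round $t$. The vector $\xi_t$ vanishes when both claims are true. The next identity is the basis of both conversions.

\begin{lem}\label{lem:identity}
For any moves $\mu_1,\dots,\mu_T$ and any decisions $p_t=((1-\lambda_t)(1\oplus x_t),w_t,r_t)\in\P$, the regret against $\C$ equals
\begin{equation}\label{eq:identity}
\sum_{t=1}^T\Big[(1-\lambda_t)\ip{\theta'_t}{\ell(x_t,y_t)}+\lambda_tQ\|\phi_t\|^2+\frac{r_t}T+\ip{g_t-w_t}{\phi_t}\Big]-M\sum_{t=1}^T\|\xi_t\|^2 .
\end{equation}
Moreover $\|g_t\|\le W-T$ and $\|\xi_t\|^2\ge\|e_t\|^2/2$.
\end{lem}

\subsection{The two conversions}

To pass from the game to the regret problem, we cancel $g_t$ and place the bet from \eqref{eq:parts}. The last term of \eqref{eq:identity} pays for any false claims.

\begin{algorithm}[ht]
\caption{From an approachability algorithm $\A$ to a regret algorithm $\L$}\label{alg:forward}
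\begin{algorithmic}
\STATE Initialize: $s_0=0$, $v_0=0$, $\bar\omega=0$
\FOR{$t=1,\dots,T$}
\STATE Query: $x_t\leftarrow\A(y_1,\dots,y_{t-1})$
\STATE Play: $(1\oplus x_t,\,w_t,\,0)$, where $w_t=g_t-(0,\ 0\oplus\bar\omega s_{t-1},\ 0,0,0)$
\STATE Receive: the cost vector; read $\phi_t$ and $y_t$, and update $v_t$ and $s_t$
\STATE If $t=1$, set $\bar\omega\in\{-1,0,1\}$ to the leading coordinate of $\Delta_1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:forward}
On every sequence of $T$ moves, the regret of Algorithm~\ref{alg:forward} is at most $\max_{\theta\in\U}\ip\theta{s_T}+\epsilon$.
\end{prop}

For the other direction, fix an algorithm $\L$ for $(\P,\C,\F)$. A \emph{path} is a sequence $h=(\theta_1,y_1,\dots,\theta_t,y_t)$ with $\theta_j\in\U$, $y_j\in\Y$ and $t\le T$. We attach to each path a sequence of moves with true claims, by induction on its length.

Suppose that $h$ has length $t<T$ and that its moves are defined. Call $\L$ on their costs, and write the answer as $((1-\lambda)(1\oplus x(h)),w,r)$. If $\lambda=1$, take $x(h)$ to be a fixed point of $\X$. Put
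\[
u=g_{t+1}-w,\qquad b=v_t^{(1)},\qquad z=v_t^{(2)},\qquad c=u^{(2)}+b\,u^{(4)} .
\]
Every move $\mu$ with these $b$ and $z$ satisfies
\begin{equation}\label{eq:split}
\ip u{\phi(\mu)}=\ip c\Delta+\sigma\big(u^{(1)}+2b\,u^{(3)}+\ip{u^{(4)}}z+\ip{u^{(5)}}\Delta\big).
\end{equation}
The last move of the extended path $(h,\theta,y)$ is $(b,\sigma,z,\omega(1\oplus\theta),y)$, with signs chosen as follows. If $t=0$, choose $\omega$ so that $\ip c{\omega(1\oplus\theta)}\ge0$. If $t\ge1$, keep the sign $\omega$ of the first move. Then choose $\sigma$ so that the second term of \eqref{eq:split} is nonnegative. Ties go to $+1$. This is a valid move, since $|b|\le t$, and since $z=0$ for $t=0$ and $z=\omega(1\oplus\theta_t)$ for $t\ge1$.

Let $\gamma(\emptyset)=0$. For $t\ge1$, let $\gamma(h)\in\reals^d$ be $\omega$ times the last $d$ coordinates of $c$. This is the bet that $\L$ effectively places on the next increment. Define numbers $\Gamma(h)$ and affine functions $A_h$ by $A_\emptyset=0$ and
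\[
\Gamma(h,\theta,y)=A_h(\theta)+\ip\theta{\ell(x(h),y)},\qquad A_h(\theta)=\Gamma(h)+\ip{\gamma(h)}{\theta-\theta_t}\quad(1\le t<T).
\]

\begin{lem}\label{lem:paths}
Every path $h$ of length $T$ has $\Gamma(h)\le\Reg_T(\L)$. Every shorter path has $\|\gamma(h)\|\le2TW$.
\end{lem}

If $\L$ placed the bets of \eqref{eq:parts}, we would have $A_h(\theta)=\ip\theta{s_t}$, and the lemma would finish the argument. An arbitrary $\L$ need not bet this way. We therefore run it on several paths, and weight them so that the \emph{average} of $A_h(\theta)$ is at least $\ip\theta{s_t}$, up to a small error.

\begin{algorithm}[ht]
\caption{From a regret algorithm $\L$ to an approachability algorithm $\A$}\label{alg:backward}
\begin{algorithmic}
\STATE Initialize: $\pi_0$ is the point mass on the empty path
\FOR{$t=1,\dots,T$}
\STATE Play: $x_t=\E_{h\sim\pi_{t-1}}\,x(h)$
\STATE Receive: $y_t$; stop if $t=T$
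\STATE Set: $\chi(\theta')=\E_{h\sim\pi_{t-1}}[\gamma(h,\theta',y_t)-\gamma(h)]-\ell(x_t,y_t)$
\STATE Compute: $\theta^1,\dots,\theta^J$ from Lemma~\ref{lem:evi}, with $G=4TW+1$ and accuracy $\delta/T$
\STATE Let: $\pi$ be the law of $(h,\theta^j,y_t)$, where $h\sim\pi_{t-1}$ and $j$ is uniform and independent of $h$
\STATE Compute: $\pi_t$ on at most $d+2$ of these paths with $\E_{\pi_t}A_h=\E_\pi A_h$ \quad // \emph{Carath\'eodory}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:backward}
Algorithm~\ref{alg:backward} satisfies $\App_T(\A)\le\Reg_T(\L)+\delta$. Each round uses $O(dJ)$ calls to $\L$, at most $J$ projections onto $\U$, and polynomially many other operations, where $J=\lceil4(4TW+1)^2T^2/\delta^2\rceil$.
\end{prop}

\subsection{Making every decision a comparator}

It remains to remove the distinction between $\C$ and $\P$. We add a linear game on the disk, and allow only the points of $\C$ to use the whole disk. By Lemma~\ref{lem:disk} the learner does not need the boundary, while the best comparator does.

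Every cost satisfies $|f_\mu(p)|\le25QT^2+5TW+4Q\rho^2/T\le200QT^3$ on $\P$. So $H=400QT^3$ bounds the difference in cost between any two decisions. Put
\[
\Lambda=2HT^3,\qquad\K=\conv\big((\P\times\kappa D)\cup(\C\times D)\big),\qquad\F'=\{f\oplus\Lambda\zeta:\ f\in\F,\ \|\zeta\|=1\}.
\]

\begin{prop}\label{prop:proper}
An algorithm for $(\P,\C,\F)$ with regret at most $R$ converts to one for $(\K,\F')$ with regret at most $R+\Lambda\sqrt T$, and conversely. Each conversion makes one call per round.
\end{prop}

The costs in Theorem~\ref{thm:main} are large, though polynomial in $T/\epsilon$. A generic bound, such as the one for gradient descent, is therefore of no use on these instances. The theorem identifies the two optimization problems; it does not make either one easy. Note also that the external regret instance preserves approximation ratios, up to $\epsilon$. Because of its offset, the standard OLO instance preserves only the additive gap to the optimum.

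\subsection{One instance for all horizons}

The instances above depend on $T$. With proper $\Phi$-regret this dependence disappears, and so does the error.

\begin{thm}\label{thm:phi}
For every game satisfying Blackwell's condition there is an explicit proper $\Phi$-regret instance, in dimension $n+m+4$ and with compact convex sets of decisions, costs and maps, whose minimax regret equals $V_T$ for every $T$. Algorithms convert in both directions with one call per round and without knowledge of $T$. On every play and at every time, the loss of the converted algorithm is at most that of the simulated one.
\end{thm}

An improper $\Phi$-regret instance is a game satisfying Blackwell's condition \cite[Theorem 1]{dann}. So improper and proper $\Phi$-regret have exactly the same rates, although they are not linearly equivalent.

Let $E\subset\reals^{m+1}$ be a closed ball containing $-B_\theta(1\oplus x)$ for all $\theta\in\U$ and $x\in\X$. The decisions and costs are
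\[
\P^\circ=\conv\Big(\big((1\oplus\X)\times\{0\}\times\{0\}\big)\cup\big(\{0\}\times E\times D\big)\Big),\qquad\F^\circ=\{0\}\times(1\oplus\Y)\times D .
\]
A decision has the form $p=(q,w,a)$, where $q=(1-\alpha)(1\oplus x)$, $w\in\alpha E$ and $a\in\alpha D$. The weight $\alpha\in[0,1]$ is an affine function of $p$. The set $\Phi$ consists of the affine maps
\[
\tau_{\theta,e}(q,w,a)=(0,\ w-B_\theta q,\ \alpha e),\qquad\theta\in\U,\ e\in D .
\]
These maps are proper, because $w-B_\theta q\in\alpha E+(1-\alpha)E=E$.

A learner who takes $\alpha_t>0$ skips that fraction of round $t$. The disk charges $(\sum_t\alpha_t^2)^{1/2}$ for this, and Blackwell's algorithm can play the skipped fractions at no greater loss. Let $\hat\U$ be the closed cone generated by $\U$. Blackwell's condition extends to $\hat\U$, since $\theta\mapsto\min_x\max_y\ip\theta{\ell(x,y)}$ is continuous and positively homogeneous.

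\begin{algorithm}[ht]
\caption{From a proper $\Phi$-regret algorithm $\L$ to an approachability algorithm $\A$}\label{alg:phi}
\begin{algorithmic}
\STATE Initialize: $u_0=0\in\reals^d$
\FOR{$t=1,2,\dots$}
\STATE Query: $((1-\alpha_t)(1\oplus x'_t),\,w_t,\,a_t)\leftarrow\L(f_1,\dots,f_{t-1})$
\STATE Compute: the projection $\vartheta_t$ of $u_{t-1}$ onto $\hat\U$
\STATE Compute: $x''_t\in\X$ with $\ip{\vartheta_t}{\ell(x''_t,y)}\le0$ for all $y\in\Y$ \quad // \emph{one halfspace query}
\STATE Play: $x_t=(1-\alpha_t)x'_t+\alpha_tx''_t$, and receive $y_t$
\STATE Set: $u_t=u_{t-1}+\alpha_t\ell(x''_t,y_t)$ and $f_t=(0,\,1\oplus y_t,\,\zeta_t)$, with $\zeta_t$ from Lemma~\ref{lem:disk}(a)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Calibration and the Limits of the Equivalence}\label{sec:calib}

One might hope to combine Theorems~\ref{thm:main} and~\ref{thm:phi}, and match each game at all horizons by one standard OLO instance. The calibration game of \cite{abh} shows that this is impossible.

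\subsection{The rate of the calibration game}

A forecaster chooses a distribution $w$ on the grid $\{0,1/k,\dots,1\}$, and the adversary chooses an outcome $y\in[0,1]$. The payoff has coordinates $\ell(w,y)_i=w_i(y-i/k)$ for $0\le i\le k$. The target is the $\ell_1$ ball of radius $1/(2k)$, and distance is measured in $\ell_1$. The loss on a play is thus $\max\{0,\|s_T\|_1-T/(2k)\}$. The classical reduction bounds it by $O(\sqrt{kT})$ \cite{abh}. In fact it stays bounded.

\begin{thm}\label{thm:calib}
For $k\ge3$ and every $T\ge1$, the calibration game has $\frac12-\frac1k\le V_T\le5k(k+1)$. The upper bound is attained by one algorithm for all $T$, with $O(\log k)$ operations per round.
\end{thm}

\begin{proof}
For the lower bound, assume by symmetry that the first distribution has mean at least $1/2$, and play $y_t=1/(2k)$ throughout. Each coordinate of the payoff then has a fixed sign, so
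\[
\|s_T\|_1=\sum_{t}\sum_i w_{t,i}\Big|\frac1{2k}-\frac ik\Big|\ge\Big(\frac12-\frac1{2k}\Big)+\frac{T-1}{2k}=\frac T{2k}+\frac12-\frac1k .
\]

For the upper bound, let $\eta=1/(6k)$ and $\psi(s)=\eta^{-1}\ln\cosh(\eta s)$. Then $\psi''=\eta(1-\psi'^2)\le2\eta(1-|\psi'|)$, and $\ln\psi''$ is $2\eta$-Lipschitz. Since $\eta e^{2\eta}\le1/(4k)$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\psi(s+v)\le\psi(s)+\psi'(s)v+\frac{1-|\psi'(s)|}{4k}\qquad\text{for }|v|\le1 .
\end{equation}
In round $t$ put $\theta_i=\psi'(s_{t-1,i})$. We apply to $\theta$ the sign-change oracle of \cite{abh}, which goes back to Foster \cite{foster}.

If $\theta_0\le0$, put all weight on $0$. Otherwise, if $\theta_k\ge0$, put all weight on $1$. In these cases one coordinate changes and the linear term in \eqref{eq:taylor} is nonpositive, so $\sum_i\psi(s_{t,i})$ grows by at most $1/(4k)$.

In the remaining case, binary search finds $i$ with $a=\theta_i>0$ and $b=-\theta_{i+1}\ge0$. Play $w_i=b/(a+b)$ and $w_{i+1}=a/(a+b)$. For every $y$ the two linear terms sum to $\frac{ab}{k(a+b)}\le\frac{a+b}{4k}$. The potential therefore grows by at most
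\[
\frac{a+b}{4k}+\frac{(1-a)+(1-b)}{4k}=\frac1{2k}.
\]
Hence $\sum_i\psi(s_{T,i})\le T/(2k)$. As $|s|\le\psi(s)+6k\ln2$, we get $\|s_T\|_1\le T/(2k)+5k(k+1)$. Each round inspects $O(\log k)$ coordinates and updates at most two.
\end{proof}

This game scores the distribution $w_t$, not a forecast sampled from it. With sampled forecasts the expected distance to the target is $\Omega(1/\sqrt T)$, as Gupta and Ramdas \cite{gupta} showed for the midpoint grid. They also obtained a $1/T$ rate in a different model, where the better of two forecasts is scored.

\subsection{A gap in the rates of Online Linear Optimization}

\begin{thm}\label{thm:gap}
For every standard OLO instance, either $R_T(\K,\F)=0$ for all $T$, or there are constants $c,c'>0$ such that $R_T(\K,\F)\ge c\ln T-c'$ for all $T$.
\end{thm}

Theorems~\ref{thm:calib} and~\ref{thm:gap} give the following. It concerns only the values, so it applies to all reductions, linear or not.

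\begin{cor}
Let $V_T$ be the value of the calibration game for a fixed $k\ge3$. No standard OLO instance has $R_T=\Theta(V_T)$. Any such instance with $R_T\ge V_T$ for all $T$ has $R_T/V_T=\Omega(\log T)$.
\end{cor}

We leave two intermediate questions open. We do not know whether an efficient construction can remove the offset $\Lambda\sqrt T$ at a fixed horizon. We also do not know whether one external regret instance with $\C\ne\P$ can serve all horizons.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
Enlarging the cost set cannot decrease the value. For the other inequality, let $\L$ be an algorithm for $\F$. For each $f\in\conv\F$ fix a finitely supported distribution on $\F$ with mean $f$. Given $f_1,f_2,\dots$, let $\tilde f_1,\tilde f_2,\dots$ be independent draws from these distributions. Put $\tilde p_t=\L(\tilde f_1,\dots,\tilde f_{t-1})$ and play $p_t=\E\tilde p_t$. By independence, every $c\in\C$ satisfies $\sum_t\ip{f_t}{p_t-c}=\E\sum_t\ip{\tilde f_t}{\tilde p_t-c}\le\Reg_T(\L)$.
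\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disk}]
(a) Take $\zeta_t$ orthogonal to $\sum_{j<t}\alpha_j\zeta_j$, with the sign that makes $\ip{\zeta_t}{a_t}\ge0$.

(b) Since $\|Z_{t-1}\|\le T-1$ and $T-t+1\ge1$, we have $\|a_t\|^2\le1-1/((T-1)^2+1)\le\kappa^2$. Let $\nu_t=\sqrt{\|Z_t\|^2+T-t}$. Then $\nu_0=\sqrt T$, $\nu_{T-1}\ge1$, $\nu_T=\|Z_T\|$, and $\nu_t^2=\nu_{t-1}^2+2\ip{Z_{t-1}}{\zeta_t}$. Maximizing a quadratic in $\nu_t$ gives
\[
\ip{\zeta_t}{a_t}+c\nu_t=\frac{\nu_{t-1}^2-\nu_t^2}{2\nu_{t-1}}+c\nu_t\le\nu_{t-1}-\frac{1-c^2}2\,\nu_{t-1}.
\]
Sum this over $t$, with $1$ in place of $c$ for $t<T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evi}]
We use online gradient descent \cite{zinkevich}. Start at any $\theta^1\in\U$, and let $\theta^{j+1}$ be the projection of $\theta^j-\eta\chi(\theta^j)$ onto $\U$, where $\eta=2/(G\sqrt J)$. For $\theta\in\U$,
\[
\|\theta^{j+1}-\theta\|^2\le\|\theta^j-\theta\|^2-2\eta\ip{\chi(\theta^j)}{\theta^j-\theta}+\eta^2G^2 .
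\]
The diameter of $\U$ is at most $2$. Summing gives $\sum_j\ip{\chi(\theta^j)}{\theta^j-\theta}\le2/\eta+\eta G^2J/2=2G\sqrt J\le\delta J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $\|v\|\le\rho$, $\|u\|=1$ and $0\le t\le T$. The first two derivatives of $N_t$ at $v$ in direction $u$ are
\begin{align*}
N'&=\big(2v^{(1)}u^{(1)}-u^{(3)},\ \ u^{(1)}v^{(2)}+v^{(1)}u^{(2)}-u^{(4)}-u^{(5)}\big),\\
N''&=2u^{(1)}\big(u^{(1)},u^{(2)}\big).
\end{align*}
Since $\rho\ge\max\{5,T\}$,
\begin{equation}\label{eq:bounds}
\|N_t(v)\|\le\rho^2+2\rho+T\le2\rho^2,\qquad\|N'\|\le4\rho+3\le5\rho,\qquad\|N''\|\le2 .
\end{equation}
The second derivative of $\Psi$ in direction $u$ is therefore
\[
2Q-2M\big(\|N'\|^2+\ip{N_T(v)}{N''}\big)\ge2Q-58M\rho^2>0 .
\]
So $\Psi$ is convex on the ball of radius $\rho$. On that ball, $\|\nabla\Psi\|\le2Q\rho+20M\rho^3=\frac83Q\rho\le W$.

By definition $\ip wv-\Psi^*(w)\le\Psi(v)$ for all $w$, and by convexity equality holds at $w=\nabla\Psi(v)$. This proves the second claim. For the first, $\Psi^*(w)\ge-\Psi(0)=MT^2\ge0$, and $\Psi^*(w)\le W\rho+4M\rho^4\le4Q\rho^2$.
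\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The total cost of a comparator $(0,w,r)\in\C$ is $Q\sum_t\|\phi_t\|^2-\ip w{v_T}+r$. By Lemma~\ref{lem:convex}, its minimum over $\C$ is $Q\sum_t\|\phi_t\|^2-\Psi(v_T)$.

Next we expand $\Psi(v_T)$. Write $v=v_{t-1}$ and drop the index $t$ from the move. Using $\sigma^2=1$,
\begin{align*}
N_t(v_t)-N_{t-1}(v_{t-1})
&=\big(2\sigma v^{(1)}+1-2b\sigma-1,\ \ \sigma v^{(2)}+v^{(1)}\Delta+\sigma\Delta-\sigma z-b\Delta-\sigma\Delta\big)\\
&=(2\sigma\beta_t,\ \sigma e_t+\beta_t\Delta)=J_t\phi_t=\xi_t .
\end{align*}
Since $v_0=0$ and $N_0(0)=0$, telescoping gives
\begin{align*}
\|v_T\|^2&=\sum_t\big(2\ip{v_{t-1}}{\phi_t}+\|\phi_t\|^2\big),\\
\|N_T(v_T)\|^2&=\sum_t\big(2\ip{N_{t-1}(v_{t-1})}{J_t\phi_t}+\|\xi_t\|^2\big).
\end{align*}
Hence $\Psi(v_T)-Q\sum_t\|\phi_t\|^2=\sum_t\ip{g_t}{\phi_t}-M\sum_t\|\xi_t\|^2$. Adding the learner's total cost gives \eqref{eq:identity}.

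The operator norm of $J_t$ is at most $4\rho+2\le5\rho$. With \eqref{eq:bounds} this gives $\|g_t\|\le\frac83Q\rho\le W-T$. Finally, $\|\Delta_t\|\le2$ implies $\|e_t\|\le\|\sigma_te_t+\beta_t\Delta_t\|+2|\beta_t|\le\sqrt2\,\|\xi_t\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forward}]
The decisions lie in $\P$, because $\|w_t\|\le\|g_t\|+\|s_{t-1}\|\le W$. By Lemma~\ref{lem:identity}, the regret is at most
\begin{equation}\label{eq:fwd}
\sum_{t=1}^T\ip{\theta'_t}{\ell(x_t,y_t)}+\sum_{t=2}^T\ip{0\oplus\bar\omega s_{t-1}}{\Delta_t}-\frac M2\sum_{t=1}^T\|e_t\|^2 .
\end{equation}
Let $\eta=\epsilon/T^2$.

Suppose first that $\|e_t\|>\eta$ for some $t$. The first two sums in \eqref{eq:fwd} total at most $T+\sum_t2(t-1)=T^2$, while $M\eta^2/2=2T^2$. So the regret is at most $-T^2\le-T\le\max_{\theta\in\U}\ip\theta{s_T}$.

Now suppose that $\|e_t\|\le\eta$ for all $t$. We have $e_1=-z_1$, and a nonzero starting point has norm at least $1>\eta$. So $z_1=0$ and $\bar\omega=\omega_1$. For $t\ge2$ we have $e_t-e_{t-1}=z'_{t-1}-z_t$, so $\|z'_{t-1}-z_t\|\le2\eta\le1/2$. The leading coordinates of these two vectors are integers, and hence they are equal. By induction $z_t=\bar\omega(1\oplus\theta_t)$ and $z'_t=\bar\omega(1\oplus\theta'_t)$ for all $t\ge2$, with $\|\theta_t-\theta'_{t-1}\|\le2\eta$. The second sum in \eqref{eq:fwd} is then $\sum_{t\ge2}\ip{s_{t-1}}{\theta'_t-\theta_t}$. Applying \eqref{eq:parts} to $\theta'_1,\dots,\theta'_T$, we find that the regret is at most
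\[
\ip{\theta'_T}{s_T}+\sum_{t=2}^T\ip{s_{t-1}}{\theta'_{t-1}-\theta_t}\le\max_{\theta\in\U}\ip\theta{s_T}+\eta T^2 .
\]
Since $\eta T^2=\epsilon$, this is the claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Let $h$ have length $T$, and let $h_t$ be its prefix of length $t$. Run $\L$ on the moves of $h$. All claims are true, so $\xi_t=0$ for every $t$. We bound the $t$-th bracket of \eqref{eq:identity} from below.

Since $Q\|\phi_t\|^2\ge1$ and $r_t\ge0$, its first three terms total at least $\ip{\theta_t}{\ell(x(h_{t-1}),y_t)}$. By \eqref{eq:split} and the choice of $\sigma_t$, its last term is at least $\ip c{\Delta_t}$, where $c$ is the vector attached to $h_{t-1}$. For $t=1$ this is nonnegative by the choice of $\omega$. For $t\ge2$ we have $\Delta_t=\omega(0\oplus(\theta_t-\theta_{t-1}))$, so it equals $\ip{\gamma(h_{t-1})}{\theta_t-\theta_{t-1}}$. These lower bounds sum to $\Gamma(h)$. Hence $\Gamma(h)\le\Reg_T(\L)$.

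For a path of length $1\le t<T$ we have $|b|\le T-1$ and $\|u\|\le2W$. Thus $\|\gamma(h)\|\le(1+|b|)\|u\|\le2TW$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:backward}]
The function $A_h$ is affine with gradient $\gamma(h)$. So for a path $(h,\theta',y)$ of length less than $T$, the definitions give
\[
A_{(h,\theta',y)}(\theta)=A_h(\theta)+\ip\theta{\ell(x(h),y)}+\ip{\gamma(h,\theta',y)-\gamma(h)-\ell(x(h),y)}{\theta-\theta'} .
\]
Let $t<T$. Take $y=y_t$ and $\theta'=\theta^j$, and average over $h\sim\pi_{t-1}$ and $j$. Since $\ell$ is affine in its first argument, $\E\,\ell(x(h),y_t)=\ell(x_t,y_t)$. By Lemma~\ref{lem:paths} we have $\|\chi\|\le4TW+1$, so Lemma~\ref{lem:evi} applies. For every $\theta\in\U$,
\begin{align*}
\E_{\pi_t}A_h(\theta)&=\E_{\pi_{t-1}}A_h(\theta)+\ip\theta{\ell(x_t,y_t)}+\frac1J\sum_j\ip{\chi(\theta^j)}{\theta-\theta^j}\\
&\ge\E_{\pi_{t-1}}A_h(\theta)+\ip\theta{\ell(x_t,y_t)}-\delta/T .
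\end{align*}
By induction, $\E_{\pi_{T-1}}A_h(\theta)\ge\ip\theta{s_{T-1}}-\delta$. Now fix $\theta\in\U$ and extend each path in the support of $\pi_{T-1}$ by $(\theta,y_T)$. Lemma~\ref{lem:paths} gives
\[
\Reg_T(\L)\ge\E_{\pi_{T-1}}\Gamma(h,\theta,y_T)=\E_{\pi_{T-1}}A_h(\theta)+\ip\theta{\ell(x_T,y_T)}\ge\ip\theta{s_T}-\delta .
\]

For the running time, one evaluation of $\chi$ extends at most $d+2$ stored paths by one move and calls $\L$ on each. An affine function on $\reals^d$ has $d+1$ coefficients. So $\pi_t$ exists by Carath\'eodory's theorem, and Gaussian elimination finds it among the at most $(d+2)J$ candidate paths.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
Let $\L$ have regret at most $R$ on $(\P,\C,\F)$. Against costs $f_t\oplus\Lambda\zeta_t$, play $(p_t,a_t)\in\P\times\kappa D$, with $p_t$ from $\L$ and $a_t$ from Lemma~\ref{lem:disk}(b). By linearity it suffices to check comparators in the two sets that generate $\K$. Against $\C\times D$, the lemma with $c=1$ bounds the regret by $R+\Lambda\sqrt T$. The regret of $\L$ against any point of $\P$ is at most $R+HT$. So against $\P\times\kappa D$, the lemma with $c=\kappa$ bounds the regret by
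\[
R+HT+\Lambda\sqrt T-\frac\Lambda{2T^2}=R+\Lambda\sqrt T .
\]

Conversely, let $\L'$ have regret at most $R+\Lambda\sqrt T$ on $(\K,\F')$. When it outputs $(p_t,a_t)\in\K\subseteq\P\times D$, play $p_t$. On receiving $f_t$, give it the cost $f_t\oplus\Lambda\zeta_t$, with $\zeta_t$ from Lemma~\ref{lem:disk}(a) for $\alpha_t=1$. Its regret against $\C\times D$ is
\[
\max_{c\in\C}\sum_t\ip{f_t}{p_t-c}+\Lambda\sum_t\ip{\zeta_t}{a_t}+\Lambda\Big\|\sum_t\zeta_t\Big\|\ \ge\ \max_{c\in\C}\sum_t\ip{f_t}{p_t-c}+\Lambda\sqrt T .
\]
So the decisions $p_t$ have regret at most $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phi}]
Let $f=(0,1\oplus y,\zeta)$ and $p=((1-\alpha)(1\oplus x'),w,a)$. Then
\[
\ip f{p-\tau_{\theta,e}(p)}=(1-\alpha)\ip\theta{\ell(x',y)}+\ip\zeta a-\alpha\ip\zeta e .
\]
Hence the $\Phi$-regret after $T$ rounds equals
\begin{equation}\label{eq:phi}
\max_{\theta\in\U}\sum_t(1-\alpha_t)\ip\theta{\ell(x'_t,y_t)}+\sum_t\ip{\zeta_t}{a_t}+\Big\|\sum_t\alpha_t\zeta_t\Big\| .
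\end{equation}
Given $\A$, play $(1\oplus\A(y_1,\dots,y_{t-1}),0,0)$. Then \eqref{eq:phi} is exactly the loss of $\A$ on $y_1,\dots,y_T$.

Given $\L$, run Algorithm~\ref{alg:phi}. Let $\hat\U^0$ be the polar cone of $\hat\U$. By Moreau's decomposition, $u_{t-1}-\vartheta_t\in\hat\U^0$ and $\|\vartheta_t\|=\dist(u_{t-1},\hat\U^0)$. Blackwell's argument then gives
\[
\|\vartheta_{t+1}\|^2\le\|u_t-(u_{t-1}-\vartheta_t)\|^2=\|\vartheta_t+\alpha_t\ell(x''_t,y_t)\|^2\le\|\vartheta_t\|^2+\alpha_t^2 .
\]
For $\theta\in\U$ it follows that $\ip\theta{u_T}\le\ip\theta{\vartheta_{T+1}}\le(\sum_t\alpha_t^2)^{1/2}$. Since $s_T=\sum_t(1-\alpha_t)\ell(x'_t,y_t)+u_T$,
\[
\max_{\theta\in\U}\ip\theta{s_T}\le\max_{\theta\in\U}\sum_t(1-\alpha_t)\ip\theta{\ell(x'_t,y_t)}+\Big(\sum_t\alpha_t^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:disk}(a), the right side is at most \eqref{eq:phi}. Neither conversion uses $T$, and together they show that the two values agree for every $T$.
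\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Lemma~\ref{lem:hull} we may assume that $\F$ is convex. The function $\psi(f)=\min_{x\in\K}\ip fx$ is concave and Lipschitz.

Suppose that $\psi$ is affine on $\F$. Take $f^\circ$ in the relative interior of $\F$, and let $x^\circ\in\K$ minimize $\ip{f^\circ}{\cdot}$. The function $f\mapsto\ip f{x^\circ}-\psi(f)$ is affine and nonnegative on $\F$, and it vanishes at $f^\circ$. So it vanishes on $\F$, and always playing $x^\circ$ has regret $0$. Constant cost sequences show that $R_T\ge0$. Thus $R_T=0$ for all $T$.

Otherwise there are $f^0,f^1\in\F$ such that
\[
G(p)=\psi\big((1-p)f^0+pf^1\big)-(1-p)\psi(f^0)-p\,\psi(f^1)
\]
is not identically zero on $[0,1]$. The function $G$ is concave, vanishes at $0$ and $1$, and is $L$-Lipschitz for some $L$. So $I=\int_0^1G>0$. Let $I_j=\frac1j\sum_{i=0}^jG(i/j)$, which is a trapezoid sum for $I$. On an interval of length $1/j$ where the slope of $G$ drops by $s$, the graph of $G$ lies above its chord by at most $s/(4j)$. The total drop is at most $2L$. Hence
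\[
I-L/j^2\le I_j\le I .
\]

Draw $p$ uniformly from $[0,1]$. Given $p$, let the costs be independent, equal to $f^1$ with probability $p$ and to $f^0$ otherwise. After $t$ rounds the number $i$ of occurrences of $f^1$ is uniform on $\{0,\dots,t\}$. Given the past, the next cost is $f^1$ with probability $(i+1)/(t+2)$. The learner's conditional expected cost is at least $\psi$ of the conditional mean cost. The best comparator's total cost is $T$ times $\psi$ of the empirical mean cost. The affine part removed in $G$ contributes $T(\psi(f^0)+\psi(f^1))/2$ to both totals in expectation. Therefore
\begin{align*}
R_T&\ge\sum_{t=0}^{T-1}\frac1{t+1}\sum_{i=0}^tG\Big(\frac{i+1}{t+2}\Big)-\frac T{T+1}\sum_{i=0}^TG\Big(\frac iT\Big)
=\sum_{t=0}^{T-1}\frac{t+2}{t+1}\,I_{t+2}-\frac{T^2}{T+1}\,I_T\\
&\ge I\sum_{t=1}^T\frac1t-2L\sum_{j\ge2}\frac1{j^2}\ \ge\ I\ln T-2L .\qedhere
\end{align*}
\end{proof}

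\end{document}
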